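# Border Sparsity of Loading Spaces in Sparse-Group Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse factor models are interpreted through the sparsest basis of the loading space, whose columns need not be orthogonal. Wang and Liu (2025) measure sparsity at both the individual and the group level. Since data determine the loading space only approximately, we ask how much sparser the bases of arbitrarily close spaces can be. For $r$ factors with a common grouping, we prove that the weighted number of nonzero loadings falls by at most a factor $\lfloor (r+1)^2/4\rfloor/r$, and that the weighted number of zeros rises by at most a factor $r/2$. Both constants are best possible for every $r\ge2$. Without the group penalty, a gap occurs only for a null set of loadings. With it, the worst case is approached by almost every loading matrix of a suitable pattern. If the factors follow crossed groupings, no bound exists even for two factors. We also show that a joint count-penalized fit estimates the smaller count, and that a mild conditioning constraint restores consistency.

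## 1 Introduction

Factor models summarize a large panel of time series by a few latent processes (Bai and Ng, 2002; Lam et al., 2011; Lam and Yao, 2012). Only the column space of the loading matrix is identified, so a basis must be chosen before the factors can be interpreted. Sparsity is a common guide for this choice (Freyaldenhoven, 2021; Cui et al., 2026). Liu and Wang (2025) take the basis with the most zeros, without requiring orthogonality. Wang and Liu (2025) add a penalty on known groups of series, such as industries or regions, and allow each factor its own grouping.

Both estimators may move slightly away from the estimated loading space in order to gain zeros. This raises a question about the target: how many zeros can be gained by an arbitrarily small move? For orthonormal bases the answer is none, because a limit of orthonormal bases is a basis. Non-orthogonal columns can instead collapse onto one another while their span converges. We call the smallest count obtainable in this way the *border count* of the loading space.

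The name follows the border rank of a tensor (Bini et al., 1980). Failure of closedness is known to cause ill-posed fits and degenerate components in tensor approximation (de Silva and Lim, 2008; Krijnen et al., 2008), in robust principal component analysis (Tanner et al., 2019), and in matrix factorization with fixed supports (Le et al., 2023). The closest geometric work is Marcott (2019), who studies the subspaces having a basis with a prescribed zero pattern. He computes the dimension of this set and identifies its closure when the pattern defines a positroid. To our knowledge, the amount of sparsity that can be lost in the limit has not been studied.

Our contributions are threefold. (1) For a common grouping, we find the exact worst-case gap for both nonzeros and zeros. The bounds do not depend on the dimension, the groups or the relative weight of the two penalties. (2) We identify the role of the groups. A group penalty can turn the gap from exceptional into typical, and crossed groupings make it unbounded. (3) We show that the border count is what a joint count-penalized fit estimates, and is the most that a lower confidence bound can certify.

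Section 2 defines the border count, and Section 3 describes the estimators. Section 4 states the results. Section 5 constructs the extremal loading spaces, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Model

We begin with notation. Let $[r]=\{1,\dots,r\}$, with $r\ge2$ throughout. A *loading matrix* is a $p\times r$ matrix $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_r)$ of rank $r$, and $\mathcal M(\mathbf Q)$ is its column space. Its *pattern* is the set of positions of its nonzero entries. We write $\sigma(\mathbf Q)$ for its smallest singular value after the columns are scaled to unit length. For $r$-dimensional spaces with orthogonal projections $\mathbf P_1$ and $\mathbf P_2$, we use the metric
$$
\mathcal D(\mathcal M_1,\mathcal M_2)=\Big(1-\frac{\operatorname{tr}(\mathbf P_1\mathbf P_2)}{r}\Big)^{1/2}=\frac{\|(\mathbf I-\mathbf P_1)\mathbf P_2\|_F}{\sqrt r}=\frac{\|\mathbf P_1-\mathbf P_2\|_F}{\sqrt{2r}}.
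$$

The observations follow
$$
\mathbf x_t=\mathbf A\mathbf f_t+\boldsymbol\varepsilon_t,\qquad t=1,\dots,n, \tag{1}
$$
with loading space $\mathcal M=\mathcal M(\mathbf A)$. Factor $i$ has a known grouping $\mathcal G_i$, which is a partition of $[p]$. For a weight $\omega\ge0$, define the *count*
$$
c(\mathbf Q)=\sum_{i=1}^r c_i(\mathbf q_i),\qquad c_i(\mathbf q)=|\operatorname{supp}(\mathbf q)|+\omega\sum_{G\in\mathcal G_i}|G|\,1\{\mathbf q_G\ne\mathbf 0\}. \tag{2}
$$
For $\omega=0$ this is the number of nonzero loadings. For $\omega=\lambda_2^2/\lambda_1^2$, the two minimax concave penalties of Wang and Liu (2025) sum to $\gamma\lambda_1^2c(\mathbf Q)/2$ at every $\mathbf Q$ satisfying their minimal signal condition.

The count and the *border count* of a loading space are
$$
c(\mathcal M)=\min\{c(\mathbf Q):\mathcal M(\mathbf Q)=\mathcal M\},\qquad
\underline c(\mathcal M)=\lim_{\eta\downarrow0}\min\{c(\mathbf Q):\mathcal D(\mathcal M(\mathbf Q),\mathcal M)\le\eta\}.
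$$
Since $c$ takes finitely many values, the last minimum equals $\underline c(\mathcal M)$ for all small $\eta>0$. A column without zeros has count $W=(1+\omega)p$. The corresponding weighted numbers of zeros are therefore
$$
z(\mathcal M)=rW-c(\mathcal M),\qquad \overline z(\mathcal M)=rW-\underline c(\mathcal M).
$$

Clearly $\underline c\le c$, and the inequality can be strict. Let $\omega=0$, let $\mathbf 1$ be the vector of $d$ ones, and put
$$
\mathbf A=\begin{pmatrix}1&0&0\\ \mathbf 0&\mathbf 1&\mathbf 0\\ \mathbf 0&-\mathbf 1&\mathbf 1\\ \mathbf 0&\mathbf 0&-\mathbf 1\end{pmatrix},\qquad
\mathbf Q_\theta=\begin{pmatrix}1&1&1\\ \theta\mathbf 1&\mathbf 0&\mathbf 0\\ \mathbf 0&\theta\mathbf 1&\mathbf 0\\ \mathbf 0&\mathbf 0&\theta\mathbf 1\end{pmatrix}.
$$
Then $c(\mathcal M(\mathbf A))=4d+1$ and $c(\mathbf Q_\theta)=3d+3$, although $\mathcal M(\mathbf Q_\theta)\to\mathcal M(\mathbf A)$ as $\theta\to0$. The interpretations also differ. The matrix $\mathbf A$ describes two contrasts between groups, whereas $\mathbf Q_\theta$ gives each group a factor of its own.

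## 3 Estimation

### 3.1 Estimation of the loading space

Lam et al. (2011) estimate $\mathcal M$ by the span $\widehat{\mathcal M}$ of the $r$ leading eigenvectors of $\sum_{h=1}^{h_0}\widehat{\boldsymbol\Sigma}_x(h)\widehat{\boldsymbol\Sigma}_x(h)^\top$, where $\widehat{\boldsymbol\Sigma}_x(h)$ is the sample autocovariance at lag $h$. We use only its convergence rate $\tau_n$, so any other consistent estimator may be substituted. The number of factors is taken as known.

### 3.2 Estimation with a count penalty

Consider the criterion
$$
\Phi(\mathbf Q)=r\,\mathcal D^2(\mathcal M(\mathbf Q),\widehat{\mathcal M})+\lambda^2c(\mathbf Q). \tag{3}
$$
Up to an additive constant, its first term is the sum of the loss terms in the $r$ column-by-column problems of Wang and Liu (2025). Thus (3) is the best-subset version of their objective, with all columns fitted together.

Let $\widehat{\mathbf Q}$ be any estimator with $\Phi(\widehat{\mathbf Q})\le\inf\Phi+\tau_n^2$. Define $\widetilde{\mathbf Q}$ in the same way under the constraint $\sigma(\mathbf Q)\ge\kappa$, where $0<\kappa\le1$. This constraint is analogous to the coherence bounds used for tensors by Lim and Comon (2014).

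**Remark 1.** The consistency proof of Wang and Liu (2025) concerns a local solution of the column-by-column problems. Our results on (3) do not contradict it.

## 4 Theoretical properties

Each result below uses only the conditions named in its statement.

**(C1)** The factors share a grouping: $\mathcal G_1=\dots=\mathcal G_r$.

**(C2)** The dimension $p$, the groupings, $\omega$ and $\mathcal M$ are fixed, and $\mathcal D(\widehat{\mathcal M},\mathcal M)=O_p(\tau_n)$ with $0<\tau_n\to0$.

**(C3)** $\lambda\to0$ and $\tau_n/\lambda\to0$.

Condition (C1) holds in the empirical study of Wang and Liu (2025). Under standard mixing and moment assumptions, (C2) holds with $\tau_n=n^{-1/2}$ (Lam and Yao, 2012). For integers $u\ge1$ and real $s\in[0,r]$, define
$$
\rho_u=\frac1u\Big\lfloor\frac{(u+1)^2}{4}\Big\rfloor,\qquad
\psi_r(s)=\min\Big\{\rho_rs,\ \ r-\frac{2(r-s)}r,\ \ \frac{(r+1)s}{s+1}\Big\}.
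$$
The function $\psi_r$ is concave.

**Theorem 1.** *Under (C1), every loading space satisfies $c(\mathcal M)/W\le\psi_r(s)$, where $s=\underline c(\mathcal M)/W$. Equivalently,*
$$
c(\mathcal M)\le\rho_r\,\underline c(\mathcal M),\qquad \overline z(\mathcal M)\le\frac r2\,z(\mathcal M),\qquad \frac{z(\mathcal M)}{rW}\ge\frac{1-s/r}{s+1}.
$$

**Theorem 2.** *Fix $r\ge2$ and $\omega\ge0$. With suprema over all dimensions, common groupings and loading spaces,*
$$
\sup\frac{c(\mathcal M)}{\underline c(\mathcal M)}=\rho_r,\qquad \sup\frac{\overline z(\mathcal M)}{z(\mathcal M)}=\frac r2.
$$
*Moreover, for every integer $2\le s\le r$ and every $\eta>0$, there are a common grouping and a loading space with*
$$
\frac{\underline c(\mathcal M)}W\le s+\eta,\qquad \frac{z(\mathcal M)}{rW}\le\frac{1+\log s}{s}.
$$

For $r=2,\dots,7$, the constant $\rho_r$ equals $1,\ 4/3,\ 3/2,\ 9/5,\ 2,\ 16/7$. Hence two factors with a common grouping never have a gap, while three factors can. For $2\le s\le r/2$, the third bound in Theorem 1 is sharp up to a factor of order $\log s$. Taking $\omega=0$, $s=\lceil\sqrt r\rceil$ and $r$ large gives a space in which every basis is 99% nonzero, but which is a limit of spaces with bases that are 99% zero.

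**Remark 2.** Applying Gram–Schmidt to the columns in order of increasing count gives the weaker constant $(r+1)/2$. The exact constant needs a basis adapted to the way the columns collapse, which Lemma 1 provides. The proof never uses that the groups are disjoint. It also covers overlapping groups with arbitrary nonnegative weights, provided that all factors share them.

The next result is a version for high dimensions. It says that the price of insisting on well-conditioned loadings is at most $\rho_r$, however fast the dimension grows.

**Theorem 3.** *Fix $r$. For $l\ge1$, let $\mathbf Q_l$ be a $p_l\times r$ loading matrix with its own common grouping and weight $\omega_l$, and let $W_l=(1+\omega_l)p_l$. Along a subsequence there are loading matrices $\mathbf Q_l'$ such that*
$$
\inf_l\sigma(\mathbf Q_l')>0,\qquad \mathcal D(\mathcal M(\mathbf Q_l'),\mathcal M(\mathbf Q_l))\to0,\qquad c(\mathbf Q_l')\le W_l\,\psi_r\{c(\mathbf Q_l)/W_l\}.
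$$

We next ask whether a gap requires a coincidence among the nonzero loadings. The answer depends on the group penalty.

**Theorem 4.** *(a) Let $\omega=0$. Among the loading matrices with any given pattern, those with $c(\mathbf Q)=c(\mathcal M(\mathbf Q))>\underline c(\mathcal M(\mathbf Q))$ form a Lebesgue null set.*

*(b) Let $\omega>0$ and $\eta>0$. There are a common grouping and a pattern, with column support sizes $m_1<\dots<m_r$, such that almost every $\mathbf Q$ with this pattern satisfies*
$$
c(\mathbf Q)=c(\mathcal M(\mathbf Q))\ge(\rho_r-\eta)\,\underline c(\mathcal M(\mathbf Q)).
$$
*Up to the order and scale of its columns, $\mathbf Q$ is the unique basis of smallest count and also the unique basis with the most zeros.*

**Remark 3.** Under (C1), the number of columns that are nonzero on a group is at least the rank of that group's block. This rank depends only on the loading space and cannot fall under a small perturbation. So the group term cannot fall if, in every group, the nonzero columns of the block are linearly independent. This safeguard fails for small groups, and for large groups with few active series. For instance, the three inventory series in Wang and Liu (2025, Appendix A) load on four factors. We do not claim that their estimate has a gap.

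Without (C1), the answer depends on how the groupings are related.

**Theorem 5.** *(a) If the factors can be ordered so that $\mathcal G_{i+1}$ refines $\mathcal G_i$ for every $i$, then $c(\mathcal M)\le r\,\underline c(\mathcal M)$.*

*(b) For every $r\ge2$ and $\omega>0$, the ratio $c/\underline c$ is unbounded over designs with two crossed groupings. This holds on patterns whose columns have disjoint supports, for all values of the nonzero loadings.*

We now turn to the estimators of Section 3.

**Theorem 6.** *Assume (C2) and (C3).*

*(a) $\Pr\{c(\widehat{\mathbf Q})=\underline c(\mathcal M)\}\to1$ and $\mathcal D(\mathcal M(\widehat{\mathbf Q}),\mathcal M)=O_p(\tau_n)$. If $\underline c(\mathcal M)<c(\mathcal M)$, then also $\sigma(\widehat{\mathbf Q})=O_p(\tau_n)$.*

*(b) If $\kappa\to0$ and $\lambda/\kappa\to0$, then, with probability tending to one, $\widetilde{\mathbf Q}$ has the pattern of a basis of $\mathcal M$ of smallest count.*

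When there is a gap, the unconstrained fit therefore estimates the loading space at the usual rate but reports a pattern that no basis of that space has. The last result follows the reasoning of Donoho (1988) on one-sided inference.

**Proposition 1.** *In (1), fix the law of the factors, let the noise be i.i.d. $N(\mathbf 0,\mathbf I)$ and independent of them, and let $\mathbf A$ range over the matrices with orthonormal columns. Call a statistic $\widehat c$ valid if $\Pr_{\mathbf A}\{\widehat c\le c(\mathcal M(\mathbf A))\}\ge1-\alpha$ for all $\mathbf A$.*

*(a) For every $n$, a valid $\widehat c$ satisfies $\Pr_{\mathbf A}\{\widehat c\le\underline c(\mathcal M(\mathbf A))\}\ge1-\alpha$ for all $\mathbf A$.*

*(b) Suppose that $\eta_n\to0$ and $\Pr_{\mathbf A}\{\mathcal D(\widehat{\mathcal M},\mathcal M(\mathbf A))\le\eta_n\}\ge1-\alpha$ for all $\mathbf A$. Then $\widehat c=\min\{c(\mathbf Q):\mathcal D(\mathcal M(\mathbf Q),\widehat{\mathcal M})\le\eta_n\}$ is valid. Under (C2), $\Pr\{\widehat c\ge\underline c(\mathcal M)\}\to1$.*

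Under (C1), Theorems 1 and 2 thus identify $1/\rho_r$ as exactly the worst-case fraction of the count that data can certify.

## 5 Examples

Examples 1 and 2 prove Theorem 2, Example 3 proves Theorem 4(b), and Example 4 proves Theorem 5(b). Throughout, $\theta\neq0$ tends to zero with all dimensions fixed.

### 5.1 Example 1

This construction uses a maximum distance separable code (Singleton, 1964). Fix $s,k\in[r]$ and $d\ge r$. For each $T\subset[r]$ of size $s$, let $\mathbf C_T$ be a $d\times r$ matrix that vanishes outside the columns $T$ and in which any $s$ rows are linearly independent. Stack these blocks into $\mathbf C$, which has rank $r$. Let $\mathbf H$ be an $(r-k)\times r$ matrix in which any $r-k$ columns are independent. Vandermonde matrices provide both. The rows of $\mathbf H$, if any, form one group, and the rows of each $\mathbf C_T$ form another.

Let the $k$ columns of $\mathbf K$ span $\ker\mathbf H$, and choose $\mathbf L$ with $\mathbf H\mathbf L=\mathbf I$. Then $(\mathbf L,\mathbf K/\theta)$ is invertible, and
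$$
\begin{pmatrix}\mathbf H\\ \theta\mathbf C\end{pmatrix}(\mathbf L,\mathbf K/\theta)=\begin{pmatrix}\mathbf I&\mathbf 0\\ \theta\mathbf C\mathbf L&\mathbf C\mathbf K\end{pmatrix}\longrightarrow\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf C\mathbf K\end{pmatrix}=\mathbf A.
$$
The limit has rank $r$, so $\mathcal M=\mathcal M(\mathbf A)$ satisfies
$$
\underline c(\mathcal M)\le(1+\omega)\Big\{sd\binom rs+r^2\Big\}.
$$

Every basis of $\mathcal M$ contains at least $k$ vectors whose lower part is $\mathbf C\mathbf u$ with $\mathbf 0\ne\mathbf u\in\ker\mathbf H$. Such a $\mathbf u$ has at most $k-1$ zero entries. Unless $\mathbf u$ vanishes on $T$, the vector $\mathbf C_T\mathbf u$ has at least $d-s+1$ nonzero entries. Hence
$$
c(\mathcal M)\ge(1+\omega)\,k\Big\{\binom rs-\binom{k-1}s\Big\}(d-s+1).
$$
Since $p=d\binom rs+r-k$, letting $d\to\infty$ gives
$$
\frac{\underline c(\mathcal M)}W\le s+o(1),\qquad \frac{c(\mathcal M)}W\ge k\Big\{1-\binom{k-1}s\Big/\binom rs\Big\}-o(1). \tag{4}
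$$

For $s=1$ and $k=\lfloor(r+1)/2\rfloor$, the last bound tends to $k(r-k+1)/r=\rho_r$. With Theorem 1, this gives the first supremum in Theorem 2.

For $s\ge2$, take $k=\lceil r(1-s^{-1}\log s)\rceil$. The ratio of binomial coefficients in (4) is at most $\{(k-1)/r\}^s\le1/s$. Thus
$$
\frac{c(\mathcal M)}{rW}\ge\Big(1-\frac{\log s}s\Big)\Big(1-\frac1s\Big)-o(1),
$$
which exceeds $1-(1+\log s)/s$ for large $d$. This proves the last claim of Theorem 2.

### 5.2 Example 2

For $i\in[r]$, let $\mathbf u_i(\theta)=(1,i,\theta i^2,\dots,\theta i^{r-1})^\top$. These vectors are the columns of an invertible matrix $\mathbf U_\theta$. Their limits $\mathbf u_i$ lie in a plane, and no two limits are parallel.

Let $\mathbf A$ consist of $r$ groups of $d\ge r$ rows. The rows of the $i$-th block $\mathbf A_i$ are orthogonal to $\mathbf u_i$, and any $r-1$ of them are independent. Then $\mathbf A$ has rank $r$. Project the rows of each $\mathbf A_i$ onto $\mathbf u_i(\theta)^\perp$ to obtain $\mathbf A_\theta\to\mathbf A$. Column $i$ of $\mathbf A_\theta\mathbf U_\theta$ vanishes on group $i$, so
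$$
\overline z(\mathcal M(\mathbf A))\ge(1+\omega)rd.
$$

If $\mathbf u$ is not a multiple of $\mathbf u_i$, then $\mathbf A_i\mathbf u$ has at most $r-2$ zero entries. A basis of $\mathbb R^r$ contains at most two multiples of the $\mathbf u_i$. Hence
$$
z(\mathcal M(\mathbf A))\le2(1+\omega)d+r^2(r-2).
$$
Letting $d\to\infty$ and using Theorem 1 gives the second supremum in Theorem 2.

### 5.3 Example 3

Let $k=\lfloor(r+1)/2\rfloor$ and let $d,e\ge1$ be integers. Omitting zero rows, consider
$$
\mathbf Q=\begin{pmatrix}\mathbf D&\mathbf 0\\ \mathbf 0&\mathbf K\\ \mathbf Y_1&\mathbf Y_2\end{pmatrix},
$$
with the following pattern and groups.

- $\mathbf D$ is diagonal of order $r-k$, and its rows form one group.
- $\mathbf K$ is $r\times k$, with a diagonal block on top of a full block. Each of its $r$ rows forms a group together with $d-1$ series whose loadings are zero.
- $\mathbf Y=(\mathbf Y_1,\mathbf Y_2)$ consists of $r$ groups. The $i$-th has $e+i$ series, which load on factor $i$ only.

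The support sizes of the columns increase strictly. For almost all values of the nonzero entries, every $k\times k$ minor of $\mathbf K$ is nonzero. Every nonzero vector in the column space of $\mathbf K$ then has at least $r-k+1$ nonzero entries.

Consider any basis $\mathbf Q\mathbf U$. At least $r-k$ of its columns are nonzero on the first block, and at least $k$ are nonzero on the second. So $\mathbf Q$ has the smallest possible count on each of these blocks. On the third block the count is $(1+\omega)\sum_i(e+i)\nu_i$, where $\nu_i\ge1$ is the number of nonzero entries in row $i$ of $\mathbf U$. Therefore $\mathbf Q$ is the unique minimizer up to order and scale, for every weight including zero. Moreover,
$$
c(\mathbf Q)\ge\omega dk(r-k+1)=\rho_r\,\omega dr.
$$

Choose an $(r-k)\times r$ matrix $\mathbf H$ of full rank with $\mathbf H\mathbf K=\mathbf 0$, and $\mathbf L$ with $\mathbf H\mathbf L=\mathbf D$. The matrix $\mathbf U_\theta=(\mathbf L,\mathbf K/\theta)$ is invertible, and
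$$
\begin{pmatrix}\mathbf H\\ \theta\mathbf I\\ \mathbf Y\mathbf U_\theta^{-1}\end{pmatrix}\mathbf U_\theta=\begin{pmatrix}\mathbf D&\mathbf 0\\ \theta\mathbf L&\mathbf K\\ \mathbf Y_1&\mathbf Y_2\end{pmatrix}\longrightarrow\mathbf Q.
$$
Hence
$$
\underline c(\mathcal M(\mathbf Q))\le r(1+\omega d)+(1+\omega)r^2(e+r+1).
$$
Taking $d/e$ large proves Theorem 4(b).

One may also let $e\to\infty$. If the nonzero loadings have comparable sizes, the columns of $\mathbf Q$ are then asymptotically orthogonal. The gap is thus compatible with a well-conditioned true loading matrix.

### 5.4 Example 4

Arrange the series in a $J\times J$ table with $d$ series per cell, for instance countries by industries. Factor 1 is grouped by rows and factor 2 by columns. Let the supports of $\mathbf q_1$, $\mathbf a$ and $\mathbf b$ be, respectively, the cell $(1,1)$, the rest of row 1, and the rest of column 1. Put $\mathbf q_2=\mathbf a+\mathbf b$, and let $\mathcal M$ be the span of $\mathbf q_1$ and $\mathbf q_2$.

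Every basis of $\mathcal M$ contains a vector with a nonzero coefficient on $\mathbf q_2$. Its support meets every row and every column of the table, so $c(\mathcal M)\ge\omega J^2d$. On the other hand, $(\mathbf q_1+\theta\mathbf a,\ \mathbf q_1-\theta\mathbf b)$ has count $2(1+\omega)Jd$, and its column space tends to $\mathcal M$. Therefore
$$
\frac{c(\mathcal M)}{\underline c(\mathcal M)}\ge\frac{\omega J}{2(1+\omega)},
$$
which is unbounded in $J$.

For $r>2$, add $r-2$ series as singleton groups. Add one factor for each, loading on that series only and using either grouping. The lower bound on $c$ is unchanged, and the upper bound on $\underline c$ increases by $(1+\omega)(r-2)$. This proves Theorem 5(b).

## 6 Conclusion

Once orthogonality is dropped, a loading space has both a count and a border count. For a common grouping, their worst-case ratio is exactly $\lfloor(r+1)^2/4\rfloor/r$, and the corresponding ratio for zeros is exactly $r/2$. A group penalty can make the gap typical, and crossed groupings can make it arbitrarily large. Theorem 6 suggests reporting the smallest singular value of the normalized loadings together with the number of zeros.

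Three matters remain open. We have not closed the logarithmic gap at intermediate densities. We do not claim that the constant $r$ for nested groupings is sharp. Theorem 6 is proved only for fixed $p$.

## Appendix A. Proofs of the theorems

### Proof of Theorem 3

List the $p_l$ singletons, each with weight $a_R=1$, and the groups, each with weight $a_R=\omega_l|R|$. For a set $R$ in this list, let $T_R(\mathbf Q)$ be the set of columns of $\mathbf Q$ that are nonzero on $R$. Because the grouping is common,
$$
c(\mathbf Q)=\sum_Ra_R|T_R(\mathbf Q)|,\qquad \sum_Ra_R=W_l. \tag{5}
$$

**Part 1: a limiting family of subspaces.** Let $\mathbf S_l=\mathbf Q_l\mathbf E_l^\top$ be an orthonormal basis of $\mathcal M(\mathbf Q_l)$, where $\mathbf E_l$ is invertible. For $T\subset[r]$, let $F_T^l$ be the span of the columns of $\mathbf E_l$ indexed by $T$. If row $j$ of $\mathbf Q_l$ has support $T$, then row $j$ of $\mathbf S_l$ lies in $F_T^l$.

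By compactness, pass to a subsequence along which the projection onto $F_T^l$ converges for each of the $2^r$ sets $T$. Its limit is the projection onto a space $F_T$ of dimension $|T|$. Inclusions are preserved in the limit, so $\{F_T\}$ satisfies the hypothesis of Lemma 1. Let $\delta_l\to0$ be the largest operator-norm distance between these projections and their limits.

Form $\mathbf S_l'$ by projecting each row of $\mathbf S_l$ onto $F_T$, where $T$ is the support of the same row of $\mathbf Q_l$. Each row moves by at most $\delta_l$ times its length, so $\|\mathbf S_l'-\mathbf S_l\|_F\le\sqrt r\,\delta_l$. Hence the singular values of $\mathbf S_l'$ tend to one, and for large $l$,
$$
\mathcal D(\mathcal M(\mathbf S_l'),\mathcal M(\mathbf Q_l))\le\delta_l.
$$
By monotonicity, all rows of $\mathbf S_l'$ indexed by $R$ lie in $F_{T_R(\mathbf Q_l)}$.

**Part 2: the change of basis.** Let $\mathbf B$ be the matrix whose columns are the random basis of Lemma 1. The rows of $\mathbf S_l'\mathbf B^{-\top}$ are the coordinates of the rows of $\mathbf S_l'$ in this basis. In the notation of that lemma,
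$$
|T_R(\mathbf S_l'\mathbf B^{-\top})|\le N(F_{T_R(\mathbf Q_l)}).
$$
By (5), Lemma 1 and the concavity of $\psi_r$,
$$
\mathrm E\,c(\mathbf S_l'\mathbf B^{-\top})\le\sum_Ra_R\,\psi_r(|T_R(\mathbf Q_l)|)\le W_l\,\psi_r\{c(\mathbf Q_l)/W_l\}.
$$
Choose a value $\mathbf B_l$ for which the count is at most its expectation, and put $\mathbf Q_l'=\mathbf S_l'\mathbf B_l^{-\top}$. The $\mathbf B_l$ belong to a fixed finite set of invertible matrices, so the condition numbers of the $\mathbf Q_l'$ are bounded. Since $\sigma(\mathbf Q_l')$ is at least the reciprocal of the condition number, the theorem follows. ∎

### Proof of Theorem 1

Take $\mathbf Q_l$ with $c(\mathbf Q_l)=\underline c(\mathcal M)$ and $\mathcal M(\mathbf Q_l)\to\mathcal M$. Apply Theorem 3 and scale the columns of $\mathbf Q_l'$ to unit length. A further subsequence converges to some $\mathbf Q'$. It has rank $r$ because $\inf_l\sigma(\mathbf Q_l')>0$, so $\mathcal M(\mathbf Q')=\mathcal M$. Every nonzero entry of $\mathbf Q'$ is eventually nonzero in $\mathbf Q_l'$. Therefore
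$$
c(\mathcal M)\le c(\mathbf Q')\le W\psi_r\{\underline c(\mathcal M)/W\}.\qquad∎
$$

### Proof of Theorem 4(a)

We use a dimension count, closely related to Marcott (2019, Theorem 3.2). The dimension of a semialgebraic set is preserved by closure and by injective semialgebraic maps, and is not increased by any semialgebraic map (Bochnak et al., 1998, Section 2.8).

Let the pattern have $m$ entries, and scale every column so that its first nonzero entry is one. Identify spaces with their projections. The spaces with count at most $m-1$ form a semialgebraic set that is empty or has dimension at most $m-1-r$. The same holds for its closure $X=\{\mathcal M:\underline c(\mathcal M)\le m-1\}$.

Let $\Omega\subset\mathbb R^{m-r}$ be the set of scaled matrices described in the theorem. It is semialgebraic, and $\mathbf Q\mapsto\mathcal M(\mathbf Q)$ maps it into $X$. This map is injective. Otherwise there are $\mathbf Q,\mathbf Q'\in\Omega$ with the same column space, and an index $i$ for which $\mathbf q_i$ and $\mathbf q_i'$ are independent with the same support. By elimination, their span has a basis of two vectors with strictly smaller supports. One of them lies outside the span of the other columns of $\mathbf Q$. Substituting it for $\mathbf q_i$ lowers the count, a contradiction.

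Hence $\Omega$ is empty or has dimension less than $m-r$, so it is a null set. Restoring the column scales preserves this property. ∎

### Proof of Theorem 5(a)

Each $c_i$ is monotone and subadditive as a function of the support. The refinement assumption gives $c_i\le c_j$ for $j\le i$. Take $\mathbf Q_l$ as in the proof of Theorem 1, and apply Gram–Schmidt to its columns in the given order. The $i$-th resulting vector $\mathbf s_{li}$ is a combination of $\mathbf q_{l1},\dots,\mathbf q_{li}$. Thus
$$
c_i(\mathbf s_{li})\le\sum_{j\le i}c_j(\mathbf q_{lj})\le\underline c(\mathcal M).
$$
A subsequence of these orthonormal bases converges to a basis of $\mathcal M$ with count at most $r\,\underline c(\mathcal M)$. ∎

### Proof of Theorem 6

**Part (a).** Evaluating $\Phi$ along a sequence that attains the border count gives $\inf\Phi\le r\mathcal D^2(\mathcal M,\widehat{\mathcal M})+\lambda^2\underline c(\mathcal M)$. Hence
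$$
r\mathcal D^2(\mathcal M(\widehat{\mathbf Q}),\widehat{\mathcal M})+\lambda^2\{c(\widehat{\mathbf Q})-\underline c(\mathcal M)\}\le r\mathcal D^2(\mathcal M,\widehat{\mathcal M})+\tau_n^2=O_p(\tau_n^2). \tag{6}
$$
Since $c$ takes finitely many values and $\tau_n/\lambda\to0$, we have $c(\widehat{\mathbf Q})\le\underline c(\mathcal M)$ with probability tending to one. Inequality (6) also gives $\mathcal D(\mathcal M(\widehat{\mathbf Q}),\mathcal M)=O_p(\lambda)=o_p(1)$. The reverse inequality then follows from the definition of $\underline c$. On the event of equality, (6) improves the distance to $O_p(\tau_n)$. The claim about $\sigma(\widehat{\mathbf Q})$ follows from Lemma 2.

**Part (b).** A fixed basis of $\mathcal M$ of smallest count is feasible for large $n$. So (6) holds for $\widetilde{\mathbf Q}$ with $c(\mathcal M)$ in place of $\underline c(\mathcal M)$. Consequently, $c(\widetilde{\mathbf Q})\le c(\mathcal M)$ with probability tending to one, and
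$$
\mathcal D(\mathcal M(\widetilde{\mathbf Q}),\mathcal M)=O_p(\lambda)=o_p(\kappa).
$$
Scale the columns of $\widetilde{\mathbf Q}$ to unit length and let $\mathbf Q'$ be given by Lemma 2. With probability tending to one, $\|\mathbf Q'-\widetilde{\mathbf Q}\|_2<\kappa$, so $\mathbf Q'$ is a basis of $\mathcal M$. Then
$$
c(\mathcal M)\le c(\mathbf Q')\le c(\widetilde{\mathbf Q})\le c(\mathcal M).
$$
Removing a nonzero entry strictly lowers the count, so the two patterns coincide. ∎

### Proof of Proposition 1

For (a), choose orthonormal $\mathbf A_l\to\mathbf A$ with $c(\mathcal M(\mathbf A_l))\le\underline c(\mathcal M(\mathbf A))$. Given the factors, the data are Gaussian with identity covariance and converging means. By dominated convergence, their unconditional laws converge in total variation. The event $\{\widehat c\le\underline c(\mathcal M(\mathbf A))\}$ has probability at least $1-\alpha$ under each $\mathbf A_l$, and hence under $\mathbf A$.

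For (b), every basis of $\mathcal M$ is feasible when $\mathcal D(\widehat{\mathcal M},\mathcal M)\le\eta_n$, which proves validity. Under (C2), all feasible spaces lie within $\eta_n+O_p(\tau_n)=o_p(1)$ of $\mathcal M$. The definition of $\underline c$ gives the last claim. ∎

## Appendix B. Lemmas

Lemma 1 is the main step of the paper. Families of the kind it treats describe degenerate simplices, and appear in the study of configuration varieties (Magyar, 1998; Babson et al., 2002). Given a basis of $\mathbb R^r$, let $N(\mathbf v)$ be the number of nonzero coordinates of a vector $\mathbf v$. For a subspace $F$, let $N(F)$ be the number of coordinates that do not vanish identically on $F$.

**Lemma 1.** *Let $\{F_T:T\subset[r]\}$ be subspaces of $\mathbb R^r$ such that $\dim F_T=|T|$, and $F_T\subset F_{T'}$ whenever $T\subset T'$. There is a random basis of $\mathbb R^r$, taking at most $r!$ values, such that $\mathrm E\,N(F_T)\le\psi_r(|T|)$ for every $T$.*

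*Proof.* **Part 1: the basis.** Let $\pi$ be a uniformly random ordering of $[r]$. Put $I_t=\{\pi_1,\dots,\pi_t\}$ and $I_0=\emptyset$. For $t\in[r]$, let $h_t$ be the smallest $h\in\{0,\dots,t-1\}$ for which
$$
F_{I_h\cup\{\pi_t\}}\not\subset F_{I_{t-1}}.
$$
It exists because $h=t-1$ qualifies by dimension. For each ordering, fix vectors
$$
\mathbf b_t\in F_{I_{h_t}\cup\{\pi_t\}}\setminus F_{I_{t-1}},\qquad t\in[r].
$$
By induction, $\mathbf b_1,\dots,\mathbf b_t$ is a basis of $F_{I_t}$. The basis $\mathbf b_1,\dots,\mathbf b_r$ has two properties.

(i) If $\mathbf v\in F_{I_t}$, then $N(\mathbf v)\le t$.

(ii) If $0\le x<y$ and $\mathbf v\in F_{I_x\cup\{\pi_y\}}\setminus F_{I_{y-1}}$, then $N(\mathbf v)\le x+1$.

Property (i) is immediate. In (ii), the existence of $\mathbf v$ gives $h_y\le x$. So $\mathbf b_1,\dots,\mathbf b_x,\mathbf b_y$ are independent vectors in the $(x+1)$-dimensional space $F_{I_x\cup\{\pi_y\}}$, and they span it.

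**Part 2: a conditional bound.** The case $T=\emptyset$ is trivial, so let $|T|=s\ge1$. There are finitely many bases, and $F_T$ is not a finite union of proper subspaces. We can therefore fix $\mathbf v\in F_T$ with $N(\mathbf v)=N(F_T)$ for every ordering.

Let $y$ be the last position in $\pi$ occupied by an element of $T$. Let $x$ be the second last, with $x=0$ if $s=1$. Then $\mathbf v\in F_{I_x\cup\{\pi_y\}}$.

Condition on the element $\pi_y$ and on the ordering $\pi'$ of the other $r-1$ elements. This determines $x$. The compatible orderings are obtained by inserting that element anywhere after position $x$. Hence $y$ is uniform on the $u=r-x$ values $x+1,\dots,r$.

Let $I_t'$ denote the initial segments of $\pi'$, so that $I_t=I_t'$ for $t<y$. Let $j$ be the smallest integer in $\{1,\dots,u-1\}$ with $\mathbf v\in F_{I'_{x+j}}$, and put $j=u$ if there is none. The conditioning determines $j$. There are three cases.

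- If $y=x+1$, then $N(\mathbf v)\le x+1$ by (i).
- If $x+1<y\le x+j$, then $\mathbf v\notin F_{I_{y-1}}$ by the choice of $j$. So $N(\mathbf v)\le x+1$ by (ii).
- If $y>x+j$, then $j<u$ and $\mathbf v\in F_{I_{x+j}}$. So $N(\mathbf v)\le x+j$ by (i).

Averaging over $y$ gives
$$
\mathrm E\{N(\mathbf v)\mid\pi_y,\pi'\}\le x+\frac{j+(u-j)j}{u}=x+\frac{j(u+1-j)}u\le x+\rho_u. \tag{7}
$$

**Part 3: the three terms of $\psi_r$.** The positions of $T$ form a uniformly random subset of $[r]$ of size $s$. The standard formula for its order statistics gives
$$
\mathrm E\,x=\frac{(s-1)(r+1)}{s+1},\qquad \mathrm E\,y=\frac{s(r+1)}{s+1}.
$$
From its definition, $(u+2)/4\le\rho_u\le(u+3)/4$.

For the first term, if $s=1$, then $x=0$ and (7) gives $\mathrm E\,N(\mathbf v)\le\rho_r$. If $s\ge2$, then $\mathrm E\,x\le(s-1)(r+1)/3$, and
$$
\mathrm E\,N(\mathbf v)\le\frac{r+3}4+\frac34\,\mathrm E\,x\le\frac{s(r+1)+2}4\le\frac{s(r+2)}4\le s\rho_r.
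$$

For the second term, note that $u-\rho_u\ge2(u-1)/u$. This is an equality for $u=1,2$, and for $u\ge3$ it follows from $u-\rho_u\ge3(u-1)/4$. The conditional probability that $y<r$ is $(u-1)/u$. Therefore (7) gives
$$
\mathrm E\{r-N(\mathbf v)\}\ge2\Pr(y<r)=2\Pr(\pi_r\notin T)=\frac{2(r-s)}r.
$$

For the third term, (i) gives $N(\mathbf v)\le y$, so $\mathrm E\,N(\mathbf v)\le s(r+1)/(s+1)$. ∎

**Lemma 2.** *For each loading space $\mathcal M$ there is a constant $C$ with the following property. For every loading matrix $\mathbf Q$ with unit columns, there is a $p\times r$ matrix $\mathbf Q'$ with columns in $\mathcal M$ such that*
$$
\operatorname{supp}(\mathbf q_i')\subset\operatorname{supp}(\mathbf q_i)\ \text{ for all } i,\qquad \|\mathbf Q'-\mathbf Q\|_2\le C\,\mathcal D(\mathcal M(\mathbf Q),\mathcal M).
$$
*In particular, $c(\mathbf Q)<c(\mathcal M)$ implies $\sigma(\mathbf Q)\le C\,\mathcal D(\mathcal M(\mathbf Q),\mathcal M)$.*

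*Proof.* Let $\mathbf P$ project onto $\mathcal M$, and let $\mathbb R^V$ be the space of vectors supported in $V\subset[p]$. The restriction of $\mathbf I-\mathbf P$ to $\mathbb R^V$ has kernel $\mathcal M\cap\mathbb R^V$. There are finitely many sets $V$, so for some constant $C_0$,
$$
\operatorname{dist}(\mathbf q,\mathcal M\cap\mathbb R^V)\le C_0\|(\mathbf I-\mathbf P)\mathbf q\|_2\qquad\text{for all }V\text{ and all }\mathbf q\in\mathbb R^V.
$$
Let $\mathbf q_i'$ be the projection of $\mathbf q_i$ onto $\mathcal M\cap\mathbb R^{\operatorname{supp}(\mathbf q_i)}$. Since $\|(\mathbf I-\mathbf P)\mathbf q_i\|_2\le\sqrt r\,\mathcal D(\mathcal M(\mathbf Q),\mathcal M)$, the first claim holds with $C=rC_0$.

If $c(\mathbf Q)<c(\mathcal M)$, then $\mathbf Q'$ cannot be a basis of $\mathcal M$. Its rank is then less than $r$, so $\sigma(\mathbf Q)\le\|\mathbf Q'-\mathbf Q\|_2$. ∎
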